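\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DA}{\mathcal{D}(\mathcal{A})}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Korteweg-de Vries equation damped by boundary memory alone]
{Boundary stabilization of the Korteweg-de Vries equation by an infinite memory alone: Sharp decay rates and the critical singularity of the kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a boundary memory term can stabilize the Korteweg-de Vries equation when nothing else dissipates energy: there is no viscosity, and the instantaneous part of the feedback is the conservative law $\partial_xy(1,t)=\pm\partial_xy(0,t)$. The kernels belong to a class of convex, integrable and exponentially fading functions, which may be singular at the origin. With the sign $+$, the linearized system is always unstable. With the sign $-$, a non-critical drift coefficient and a size condition on the kernel, small regular compatible data give global solutions of the nonlinear problem, whose energy tends to zero. For these solutions we obtain necessary and sufficient conditions on the kernel for exponential and for polynomial decay. If the kernel is smooth, the largest energy issued from small data with $k\ge2$ time derivatives is exactly of order $t^{-3k/2}$. For the kernels $d_2s^{-\theta}e^{-d_1s}$ of mass less than $2$, the decay is exponential if and only if $\theta\ge1/3$.
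\end{abstract}

\maketitle

{\it AMS Classification.} 35B40, 35Q53, 45K05, 93D15.

\section{Introduction}\label{sec1}

A classical way to stabilize the Korteweg-de Vries (KdV) equation on an interval is to feed the slope at the left end back to the right end, with a gain of modulus less than one \cite{zh,pvz}. This feedback has been combined with a delay \cite{bcv} and with a finite memory \cite{ch}; see \cite{ccj} for the Kawahara equation. Chentouf, Guesmia, Sep\'ulveda Cort\'es and V\'ejar Asem \cite{cgsv} added an infinite memory, with or without viscosity, and obtained exponential decay for small data and small, exponentially fading kernels. In all these works the system is already dissipative before the delay or the memory is added. This is true even when the instantaneous gain is zero, since $\partial_xy(1,t)=0$ is an absorbing condition. A distributed memory, on the other hand, is known to act as a damping \cite{cg}. One is thus led to ask: \emph{can a boundary memory stabilize the KdV equation when it is the only source of dissipation, and at what rate?}

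We study this question for the system of \cite{cgsv} without viscosity and with the dispersion coefficient normalized to one. With $I=(0,1)$ and $\R_+=[0,\infty)$, it reads
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
\partial_ty+\partial_x^3y+\omega_2\partial_xy+\omega_3y\partial_xy=0, & x\in I,\ t>0,\\
y(0,t)=y(1,t)=0, & t\in\R_+,\\
\partial_xy(1,t)=\omega_4\partial_xy(0,t)+\displaystyle\int_0^\infty\alpha(s)\,\partial_xy(0,t-s)\,ds, & t\in\R_+,\\
y(x,0)=y_0(x),\quad \partial_xy(0,-t)=y_1(t), & x\in I,\ t>0,
\end{array}
\right.
\end{equation}
where $\omega_2,\omega_3\in\R$ and $\omega_4=\pm1$. For these two gains and $\alpha=0$, the $L^2$ norm of $y$ is conserved. We write $\hat\alpha(\lambda)=\int_0^\infty e^{-\lambda s}\alpha(s)\,ds$ and work under the following hypothesis ${\bf (H)}$:
\begin{itemize}
\item The kernel $\alpha$ belongs to $C^2(0,\infty)\cap L^1(0,\infty)$ and, for some constants $\xi,\xi_1>0$,
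\begin{equation}\label{H1}
\alpha'<0,\qquad \alpha''\ge-\xi\alpha',\qquad \alpha''(s)\le\xi_1\alpha''(r)\quad\hbox{for }0<r\le s\le1.
\end{equation}
\item Its size is limited by
\begin{equation}\label{H2}
\kappa:=\sup_{\tau\in\R}\frac{|\hat\alpha(i\tau)|^2}{2\Re\hat\alpha(i\tau)}<1.
\end{equation}
\item The drift coefficient avoids the critical set of Rosier \cite{ro}:
\begin{equation}\label{H3}
\omega_2\notin\mathcal N:=\Big\{\tfrac{4\pi^2}{3}(j^2+jl+l^2);\ j,l=1,2,\dots\Big\}.
\end{equation}
\end{itemize}

\begin{remark}
\begin{itemize}
\item[(i)] Condition \eqref{H1} holds for the kernels to which the exponential estimate of \cite{cgsv} applies. It also allows a singularity at the origin. For
\begin{equation}\label{ex}
\alpha(s)=d_2s^{-\theta}e^{-d_1s},\qquad 0\le\theta<1,\quad d_1,d_2>0,
\end{equation}
\eqref{H1} holds and \eqref{H2} means $\int_0^\infty\alpha\,ds<2$ (see Section \ref{sec5}).
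\item[(ii)] We shall see that $\kappa\le\alpha_0:=\int_0^\infty(\alpha')^2/\alpha''\,ds$. In our normalization, the smallness assumption of \cite{cgsv} requires $\alpha_0<(1-\omega_4)/2$. This bound vanishes as $\omega_4\to1$ but tends to $1$ as $\omega_4\to-1$, which suggests that the two conservative gains behave differently. Its limit $\alpha_0<1$ implies \eqref{H2}.
\end{itemize}
\end{remark}

The answer depends on the behavior of the kernel near $s=0$, through the function
\begin{equation}\label{mu}
\mu(\tau)=\tau^{2/3}\int_0^{1/\tau}s\,|\alpha'(s)|\,ds,\qquad\tau\ge1,
\end{equation}
and, for $\gamma\ge0$, the condition
\begin{equation}\tag{$C_\gamma$}
\inf_{\tau\ge1}\tau^\gamma\mu(\tau)>0.
\end{equation}
Every kernel obeying \eqref{H1} satisfies $(C_{4/3})$. Heuristically, a wave of time frequency $\tau$ crosses $I$ about $3\tau^{2/3}$ times per unit of time. At each return, the memory changes its amplitude by a fraction of order $\Re\hat\alpha(i\tau)$, which is comparable to the integral in \eqref{mu}. Thus $\mu(\tau)$ should be its damping rate when $\omega_4=-1$, and its growth rate when $\omega_4=1$.

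Our results confirm this picture. First, for $\omega_4=-1$ and under ${\bf (H)}$, the nonlinear problem has a unique global solution for all small data that are compatible of order $k\ge2$, for instance small $y_0\in H_0^{3k}(I)$ with $y_1=0$, and its energy tends to zero (Theorem \ref{thwp}). Second, the energy of these solutions decays exponentially if and only if $(C_0)$ holds. For $0<\gamma<k-\frac12$, it is uniformly $O(t^{-2k/\gamma})$ if and only if $(C_\gamma)$ holds (Theorem \ref{thmain}). In particular, smooth kernels give exactly the rate $t^{-3k/2}$, and the kernels \eqref{ex} give exponential decay exactly when $\theta\ge1/3$. Third, for $\omega_4=1$, every kernel obeying \eqref{H1} makes the linearized system unstable, and even ill-posed if $\mu$ is unbounded (Theorem \ref{thplus}).

To our knowledge, \eqref{sys} has not been studied for $|\omega_4|=1$, even in the linear case. The contraction arguments of \cite{bcv,ccj,cgsv} rely on Kato smoothing, which comes from the strict bound on the gain. In fact, the condition $\partial_xy(1,t)=\partial_xy(0,t)$ is singled out in \cite[Section 4]{csz} as lying outside the scope of that approach. The closest results concern the linear wave equation with viscoelastic boundary damping \cite{dfmp,st,rss}, where the role of $\Re\hat\alpha(i\tau)$ was identified. The factor $\tau^{2/3}$, which makes exponential decay possible with an integrable kernel, is due to dispersion and is absent there.

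Several of our tools are borrowed. We use the history variable of Dafermos \cite{da} in the form given in \cite{cgsv}, a kernel estimate of Shea--Wainger type \cite{sw,pr}, and the uniqueness lemma of \cite{ro}. We pass from a stationary estimate to the evolution problem by a time cut-off, as in \cite{bz}. In place of smoothing, we combine decay in a low norm with energy bounds in a high norm, as is done for systems with loss of regularity \cite{ik}. The eigenvalue asymptotics for $\alpha=0$ and $\omega_4=1$ go back to \cite{cc}.

Section \ref{sec2} contains the functional setting and three lemmas. Well-posedness is proved in Section \ref{sec3}, together with the upper bounds on the energy, which the existence proof needs. Section \ref{sec4} shows that these bounds are sharp and treats $\omega_4=1$. Section \ref{sec5} applies the results to smooth and fractional kernels, and Section \ref{sec6} lists what remains open.

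\section{Preliminaries}\label{sec2}

We assume \eqref{H1} throughout. The inner product and the norm of $L^2(I)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The letters $C$ and $c$ denote positive constants that depend at most on $\alpha$, $\omega_2$, $\omega_3$, $k$ and $\gamma$, and $a\asymp b$ means $cb\le a\le Cb$. Solutions of \eqref{sys} are real, and the spaces are complexified in spectral and Fourier arguments.

Put $\beta=-\alpha'$. By \eqref{H1}, $e^{\xi s}\beta(s)$ is positive and non-increasing, $\alpha(s)=\int_s^\infty\beta$ and $\beta(s)=\int_s^\infty\alpha''$. In particular, $\hat\alpha$ is holomorphic for $\Re\lambda>-\xi$. Let
\[
\rho(\tau)=\Re\hat\alpha(i\tau),\qquad J(h)=\int_0^hs\beta(s)\,ds=\frac12\int_0^\infty\alpha''(s)\min\{s,h\}^2ds,
\]
so that $\mu(\tau)=\tau^{2/3}J(1/\tau)$. We have $J\le\|\alpha\|_{L^1}$, $J(0^+)=0$ and
\begin{equation}\label{J}
J(h)\le J(2h)\le4J(h),\qquad J(h)\ge\tfrac12h^2\beta(h).
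\end{equation}
The last inequality gives $(C_{4/3})$.

Let $L_\beta=L^2(\R_+;\beta(s)ds)$, and set
\[
m(\eta)=\int_0^\infty\beta\eta\,ds,\qquad D(\eta)=\int_0^\infty\alpha''|\eta|^2ds,\qquad e_\lambda(s)=\int_0^se^{-\lambda r}dr.
\]
By \eqref{H1} and the Cauchy-Schwarz inequality,
\begin{equation}\label{mD}
\xi\|\eta\|_{L_\beta}^2\le D(\eta),\qquad|m(\eta)|^2\le\alpha_0D(\eta).
\end{equation}
Since $\alpha(r)=\int_r^\infty(s-r)\alpha''(s)\,ds$, we also have
\begin{equation}\label{rep}
\hat\alpha(\lambda)=\int_0^\infty\alpha''(s)s^2\psi(\lambda s)\,ds,\qquad\rho(\tau)=\int_0^\infty\alpha''(s)\frac{1-\cos\tau s}{\tau^2}\,ds,
\end{equation}
where $\psi(z)=(e^{-z}-1+z)/z^2$. Hence $\rho$ is positive, as well as even, continuous and bounded. For $\Re\lambda>-\xi/2$, the function $e_\lambda$ belongs to $L_\beta$, and
\begin{equation}\label{el}
m(e_\lambda)=\hat\alpha(\lambda),\qquad D(e_{i\tau})=2\rho(\tau).
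\end{equation}
From \eqref{mD} and \eqref{el} we get $\kappa\le\alpha_0$.

\begin{lemma}\label{lemker}
The number $\alpha_0$ is finite, and $\Re\hat\alpha(\lambda)>0$ for $\Re\lambda\ge0$. Moreover, for $\tau\ge1$ and $\lambda=\sigma+i\tau$:
\begin{itemize}
\item[(i)] $\rho(\tau)\asymp J(1/\tau)$;
\item[(ii)] $|\Re\hat\alpha(\lambda)|+|\hat\alpha(\lambda)|^2\le CJ(1/\tau)$ if $|\sigma|\le\xi/2$;
\item[(iii)] $\Re\hat\alpha(\lambda)\ge cJ(1/\tau)$ if $0\le\sigma\le\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
On $(1,\infty)$, $\beta^2/\alpha''\le\beta/\xi$ is integrable. For $s<1$, the last condition in \eqref{H1} gives
\[
\frac{\beta(s)}{\sqrt{\alpha''(s)}}\le C+C\int_s^1\sqrt{\alpha''(r)}\,dr.
\]
The right side is in $L^2(0,1)$ by Hardy's inequality, because $\int_0^1r^2\alpha''dr<\infty$. Thus $\alpha_0<\infty$.

(i) The upper bound follows from \eqref{rep} and $1-\cos z\le2\min\{z,1\}^2$. For the lower bound we may assume $\tau\ge2\pi$. Clearly $\int_0^{\pi/\tau}s^2\alpha''ds\le C\rho(\tau)$. For $\pi/\tau<s<1$, we use
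\[
2=(1-\cos\tau s)+\big(1-\cos\tau(s-\pi/\tau)\big),\qquad\alpha''(s)\le\xi_1\alpha''(s-\pi/\tau),
\]
and obtain $2\int_{\pi/\tau}^1\alpha''ds\le(1+\xi_1)\tau^2\rho(\tau)$. Finally, $\int_1^\infty\alpha''ds\le C\int_{1/2}^1\alpha''ds\le C\tau^2\rho(\tau)$. These three bounds give $J(1/\tau)\le C\rho(\tau)$.

(ii) We have $|\psi'(z)|\le Ce^{|\Re z|}\min\{1,|z|^{-2}\}$. Therefore, for $|\sigma|\le\xi/2$,
\[
|\hat\alpha'(\lambda)|\le C\int_0^\infty\alpha''(s)\,s\,e^{\xi s/2}\min\{s,1/\tau\}^2ds\le CJ(1/\tau)+C\tau^{-2}\le CJ(1/\tau).
\]
So $|\hat\alpha(\lambda)-\hat\alpha(i\tau)|\le CJ(1/\tau)$, and we conclude by (i) and $|\hat\alpha(i\tau)|^2\le2\alpha_0\rho(\tau)$.

(iii) For $\sigma>0$, the bounded harmonic function $\Re\hat\alpha$ is the Poisson integral of $\rho$, hence positive. The Poisson kernel gives the mass $1/4$ to $[\tau,\tau+\sigma]\subset[\tau,2\tau]$. It remains to use (i) and \eqref{J}.
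\end{proof}

The weight $\beta$ need not be integrable at the origin, so the basic identity for the history variable requires some care.

\begin{lemma}\label{lemhist}
Let $\eta\in L_\beta$ be locally absolutely continuous on $\R_+$ with $\eta(0)=0$, and let $u\in\mathbb C$ be such that $g:=u-\eta'\in L_\beta$. Then $D(\eta)<\infty$ and
\begin{equation}\label{hist}
2\Re\langle g,\eta\rangle_{L_\beta}=2\Re\big(u\,\overline{m(\eta)}\big)-D(\eta).
\end{equation}
\end{lemma}

\begin{proof}
As $\beta$ decreases, $|\eta(s)|\le|u|s+(s/\beta(s))^{1/2}\|g\|_{L_\beta}$. Hence $\beta\eta$ is integrable near $0$, and $\beta|\eta|^2\to0$ at $0$ by \eqref{J}. Near infinity, $\beta\eta$ is integrable by the Cauchy-Schwarz inequality. Integrate $\beta(|\eta|^2)'$ by parts on $(\varepsilon,S)$, and let $\varepsilon\to0$ and $S\to\infty$ along a sequence on which $\beta|\eta|^2\to0$.
\end{proof}

For $\Re\lambda\ge0$ and $g\in L_\beta$, the solution of $\lambda\eta+\eta'=u+g$ with $\eta(0)=0$ is
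\begin{equation}\label{res}
\eta=ue_\lambda+\mathcal R_\lambda g,\qquad\mathcal R_\lambda g(s)=\int_0^se^{-\lambda(s-r)}g(r)\,dr.
\end{equation}
Since $\beta(s)\le e^{-\xi(s-r)}\beta(r)$ for $r\le s$, Young's inequality gives $\|\mathcal R_\lambda g\|_{L_\beta}\le\frac2\xi\|g\|_{L_\beta}$. Then \eqref{hist} with $u=0$ yields
\begin{equation}\label{DR}
D(\mathcal R_{i\tau}g)=2\Re\langle g,\mathcal R_{i\tau}g\rangle_{L_\beta}\le\tfrac4\xi\|g\|_{L_\beta}^2,\qquad\tau\in\R.
\end{equation}

As in \cite{cgsv}, we introduce $\eta(t,s)=\int_{t-s}^t\partial_xy(0,r)\,dr$ and $\eta_0(s)=\int_0^sy_1(r)\,dr$. The memory term in \eqref{sys} becomes $m(\eta)$. In $\HH=L^2(I)\times L_\beta$, with $\Theta=(y,\eta)$ and $\Theta_0=(y_0,\eta_0)$, the problem \eqref{sys} is understood as
\begin{equation}\label{abs}
\partial_t\Theta=\A\Theta+B(\Theta,\Theta),\qquad\Theta(0)=\Theta_0,
\end{equation}
where
\[
\A(y,\eta)=\big(-y'''-\omega_2y',\ y'(0)-\eta'\big),\qquad B\big((y,\eta),(v,\zeta)\big)=(-\omega_3yv',0).
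\]
The domain $\DA$ consists of the pairs $(y,\eta)\in\HH$ such that $y\in H^3(I)\cap H_0^1(I)$, $\eta$ is locally absolutely continuous on $\R_+$, and
\[
\eta(0)=0,\qquad y'(0)-\eta'\in L_\beta,\qquad y'(1)=\omega_4y'(0)+m(\eta).
\]
The energy is $E(t)=\frac12\|\Theta(t)\|_\HH^2$.

The last lemma of this section is the source of the factor $\tau^{2/3}$ in \eqref{mu}.

\begin{lemma}\label{lemobs}
Assume \eqref{H3}. For all $\tau\in\R$ and $v\in H^3(I)\cap H_0^1(I)$,
\[
\|v\|\le C(1+|\tau|)^{-1/3}\big(|v'(0)|+|v'(1)|\big)+C\|i\tau v+v'''+\omega_2v'\|.
\]
\end{lemma}

\begin{proof}
Put $f=i\tau v+v'''+\omega_2v'$. We may assume that $\|v\|=1$ and $\|f\|\le1$; note that $\|v'\|\ge\pi$. The multiplier $x\bar v$ gives
\begin{equation}\label{xv}
3\|v'\|^2=|v'(1)|^2+\omega_2\|v\|^2+2\Re\int_0^1xf\bar v\,dx,
\end{equation}
so $\|v'\|\le C(1+|v'(1)|)$. The multiplier $\bar v$ gives $|\tau|\le\|v''\|\|v'\|+C\|v'\|$. By interpolation and the definition of $f$,
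\[
\|v''\|^2\le C\|v'\|(\|v'''\|+\|v'\|)\le C\|v'\|(|\tau|+\|v'\|).
\]
Hence $|\tau|\le C|\tau|^{1/2}\|v'\|^{3/2}+C\|v'\|^2$, and so $|\tau|\le C\|v'\|^3$. For large $|\tau|$ we get $|\tau|^{1/3}\le C|v'(1)|$, as required.

If the estimate failed for bounded $\tau$, the compact embedding of $H^3(I)$ in $H^2(I)$ would provide $\tau\in\R$ and $v\ne0$ with $f=0$ and $v=v'=0$ at both ends. For $\omega_2\le0$ this contradicts \eqref{xv}. For $\omega_2>0$ we rescale $I$ to $(0,L)$ with $L=\sqrt{\omega_2}$. By \cite[Lemma 3.5]{ro}, the equation $\lambda v+v'+v'''=0$ has, for some $\lambda\in\mathbb C$, a nonzero solution with $v=v'=0$ at $0$ and $L$ if and only if $L^2\in\mathcal N$. This contradicts \eqref{H3}.
\end{proof}

\section{Well-posedness of the problem}\label{sec3}

In this section, $\omega_4=-1$.

\subsection{The linearized system}

\begin{theorem}\label{thlin}
Assume ${\bf (H)}$. Then $\A$ generates a $C_0$-semigroup on $\HH$ and has a bounded inverse. Moreover,
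\begin{equation}\label{ell}
\|\Theta\|_\HH+\|y\|_{H^3(I)}+D(\eta)^{1/2}\le C\|\A\Theta\|_\HH,\qquad\Theta=(y,\eta)\in\DA.
\end{equation}
\end{theorem}

\begin{proof}
For $\Theta\in\DA$, we have $-2\Re\langle y'''+\omega_2y',y\rangle=|y'(1)|^2-|y'(0)|^2$ and $y'(1)=m(\eta)-y'(0)$. When \eqref{hist} is added, all terms containing $y'(0)$ cancel:
\begin{equation}\label{diss}
2\Re\langle\A\Theta,\Theta\rangle_\HH=|m(\eta)|^2-D(\eta).
\end{equation}
For every $\varepsilon>0$,
\[
|m(\eta)|\le\Big(\int_0^\varepsilon\frac{\beta^2}{\alpha''}\,ds\Big)^{1/2}D(\eta)^{1/2}+\alpha(\varepsilon)^{1/2}\|\eta\|_{L_\beta}.
\]
Taking $\varepsilon$ small, we see that $\A-C$ is dissipative for some $C$.

Let $\lambda\ge0$ and $(f,g)\in\HH$. By \eqref{res} and \eqref{el}, the equation $(\lambda-\A)\Theta=(f,g)$ reduces to
\[
\lambda y+y'''+\omega_2y'=f,\quad y(0)=y(1)=0,\quad y'(1)=(\hat\alpha(\lambda)-1)y'(0)+m(\mathcal R_\lambda g).
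\]
This boundary value problem is uniquely solvable provided that the homogeneous one has only the zero solution. A solution of the latter satisfies
\[
2\lambda\|y\|^2=\big((\hat\alpha(\lambda)-1)^2-1\big)|y'(0)|^2.
\]
Since $0<\hat\alpha(\lambda)\le\hat\alpha(0)\le2\kappa<2$, we get $\lambda y=0$ and $y'(0)=y'(1)=0$. Then $y=0$, by Lemma \ref{lemobs} if $\lambda=0$. So $\lambda-\A$ is bijective for all $\lambda\ge0$. The Lumer--Phillips theorem \cite[Theorems 1.4.3 and 1.4.6]{pa} shows that $\A$ is a generator, and $\A^{-1}$ is bounded by the closed graph theorem. The rest of \eqref{ell} follows by interpolation for $y$, and from \eqref{hist} and \eqref{mD} for $\eta$.
\end{proof}

\subsection{A non-homogeneous linear system}
We now consider
\begin{equation}\label{nh}
\partial_t\Theta=\A\Theta+(f,0),\qquad f\in C([0,T^*];L^2(I)).
\end{equation}
Under \eqref{H2}, the right side of \eqref{diss} need not be negative. Part (i) below replaces the monotonicity of the energy.

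\begin{theorem}\label{thnh}
Assume ${\bf (H)}$. The following statements hold with constants independent of $T^*$.
\begin{itemize}
\item[(i)] Every mild solution of \eqref{nh} satisfies, for $0\le t_0\le t_1\le T^*$,
\begin{equation}\label{en}
E(t_1)+\int_{t_0}^{t_1}D(\eta)\,dt\le CE(t_0)+C\int_{t_0}^{t_1}|\langle f,y\rangle|\,dt.
\end{equation}
In particular, the semigroup $e^{t\A}$ is bounded.
\item[(ii)] Assume also $(C_\gamma)$ and let $k\ge1$. There is $\varepsilon_0>0$ with the following property. If $\Theta\in C^k([0,T^*];\HH)\cap C([0,T^*];\DA)$ solves \eqref{nh} and
\[
\langle f,y\rangle=0,\qquad\|f\|\le\varepsilon_0\|y\|,\qquad\max_{0\le j\le k}\|\partial_t^j\Theta\|_\HH\le R\qquad\hbox{on }[0,T^*],
\]
then, on this interval,
\begin{equation}\label{dec}
E(t)\le Ce^{-ct}E(0)\ \hbox{ if }\gamma=0,\qquad E(t)\le CR^2(1+t)^{-2k/\gamma}\ \hbox{ if }\gamma>0.
\end{equation}
\end{itemize}
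\end{theorem}

\begin{proof}
(i) We may take $t_0=0$. By density and Fatou's lemma, it is enough to treat classical solutions. Let $u=\partial_xy(0,\cdot)$ on $[0,t_1]$ and $u=0$ elsewhere, and extend the elements of $L_\beta$ by zero to $s<0$. Integration along characteristics gives
\[
\eta=\eta^a+\eta^b,\qquad\eta^a(t,s)=\int_{t-s}^tu(r)\,dr,\qquad\eta^b(t,s)=\eta_0(s-t).
\]
We use this formula to define $\eta$ for all $t\ge0$, so that $\eta(t,s)=\eta(t_1,s-t+t_1)$ for $t>t_1$. Fubini's theorem shows that $\int_0^\infty D(\zeta(\cdot-t))\,dt=\|\zeta\|_{L_\beta}^2$ for $\zeta\in L_\beta$. Consequently,
\[
\int_0^\infty D(\eta^b)\,dt=\|\eta_0\|_{L_\beta}^2,\qquad M^2:=\int_0^\infty D(\eta)\,dt=\int_0^{t_1}D(\eta)\,dt+\|\eta(t_1)\|_{L_\beta}^2<\infty.
\]
Integrating \eqref{diss} along the solution, we obtain
\begin{equation}\label{en1}
\|y(t_1)\|^2+M^2\le2E(0)+\int_0^\infty|m(\eta)|^2dt+2\int_0^{t_1}|\langle f,y\rangle|\,dt.
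\end{equation}
The Fourier transform of $\eta^a(\cdot,s)$ is that of $u$ multiplied by $e_{i\tau}(s)$. So Plancherel's theorem, \eqref{el} and \eqref{H2} give $\int_0^\infty|m(\eta^a)|^2dt\le\kappa\int_0^\infty D(\eta^a)\,dt$. Using \eqref{mD} for $\eta^b$, we find
\[
\|m(\eta)\|_{L^2(0,\infty)}\le\sqrt\kappa\,\big(M+\|\eta_0\|_{L_\beta}\big)+\sqrt{\alpha_0}\,\|\eta_0\|_{L_\beta}.
\]
Thus the first integral in \eqref{en1} is at most $\frac{1+\kappa}2M^2+CE(0)$. As $\kappa<1$, \eqref{en} follows.

(ii) We first show that, for $N\ge1$, $T\ge1$ and $[t_0,t_0+T]\subset[0,T^*]$,
\begin{equation}\label{key}
E(t_0+T)\le C_1\Big(\frac{N^\gamma}{T}E(t_0)+N^{-2k}R^2\Big).
\end{equation}
Fix a nonzero $\chi_0\in C_c^\infty(0,1)$, and let $\chi(t)=\chi_0((t-t_0)/T)$. The function $Z=(z,\zeta)=\chi\Theta$ solves, on the whole line,
\[
\partial_tZ=\A Z+(F,G),\qquad F=\chi f+\chi'y,\qquad G=\chi'\eta.
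\]
Since $\langle f,y\rangle=0$, \eqref{en} and \eqref{mD} give
\begin{gather}
\int_\R\big(D(\zeta)+\|\zeta\|_{L_\beta}^2+\|G\|_{L_\beta}^2\big)dt\le CE(t_0),\label{G}\\
\int_\R\|F\|^2dt\le2\varepsilon_0^2\int_\R\|z\|^2dt+CE(t_0).\label{F}
\end{gather}
Denote by a tilde the unitary Fourier transform in time. Then $\tilde Z(\tau)\in\DA$ and $(i\tau-\A)\tilde Z=(\tilde F,\tilde G)$. Let $u_0(\tau)$ and $u_1(\tau)$ be the values of $\partial_x\tilde z$ at $x=0$ and $x=1$. By \eqref{res}, $u_0e_{i\tau}=\tilde\zeta-\mathcal R_{i\tau}\tilde G$, so \eqref{el} and \eqref{DR} yield
\[
\rho|u_0|^2\le D(\tilde\zeta)+\tfrac4\xi\|\tilde G\|_{L_\beta}^2.
\]
Moreover, $u_1=m(\tilde\zeta)-u_0$ and $\rho$ is bounded. By \eqref{mD}, \eqref{G} and Plancherel's theorem,
\[
\int_\R\rho(\tau)\big(|u_0|^2+|u_1|^2\big)d\tau\le CE(t_0).
\]
For $|\tau|\le N$, Lemma \ref{lemker}(i), the positivity of $\rho$ and $(C_\gamma)$ give $(1+|\tau|)^{-2/3}\le CN^\gamma\rho(\tau)$. We apply Lemma \ref{lemobs} to $\tilde z(\tau)$ in this range, and use $\int_\R\|\partial_t^kz\|^2dt\le CTR^2$ for $|\tau|>N$. This leads to
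\[
\int_\R\|z\|^2dt\le CN^\gamma E(t_0)+C\int_\R\|F\|^2dt+CTN^{-2k}R^2.
\]
The constant in front of the second term depends only on $\omega_2$. By \eqref{F}, we can fix $\varepsilon_0$ so that the contribution of $z$ to this term is absorbed by the left side. Together with \eqref{G}, this gives
\[
\int_\R\|Z\|_\HH^2dt\le CN^\gamma E(t_0)+CTN^{-2k}R^2.
\]
By \eqref{en}, the left side is at least $cTE(t_0+T)$, which proves \eqref{key}.

If $\gamma=0$, let $N\to\infty$ and take $T=\max\{1,2C_1\}$. Then $E(t_0+T)\le\frac12E(t_0)$, and \eqref{dec} follows by iteration and \eqref{en}.

If $\gamma>0$, put $p=2k/\gamma$ and $\varepsilon=2^{-p-2}/C_1$. For $t\ge\max\{2,1/\varepsilon\}$, take $t_0=T=t/2$ and $N^\gamma=\varepsilon t$ in \eqref{key}. We get
\[
t^pE(t)\le\tfrac12(t/2)^pE(t/2)+CR^2.
\]
For smaller $t$, we have $t^pE(t)\le CR^2$. Taking the supremum over $[0,T^*]$ proves \eqref{dec}.
\end{proof}

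\subsection{Well-posedness of the nonlinear problem}
We say that $\Theta_0$ is \emph{compatible of order $k$} if the recursion
\begin{equation}\label{comp}
\Theta^{[0]}=\Theta_0,\qquad\Theta^{[j+1]}=\A\Theta^{[j]}+\sum_{l=0}^j\binom jlB\big(\Theta^{[l]},\Theta^{[j-l]}\big)
\end{equation}
produces $\Theta^{[0]},\dots,\Theta^{[k-1]}\in\DA$. These are the formal time derivatives at $t=0$, and we set
\[
|\Theta_0|_k=\max_{0\le j\le k}\|\Theta^{[j]}\|_\HH.
\]
For $k=1$, compatibility simply means $\Theta_0\in\DA$. If $y_0\in H_0^{3k}(I)$ and $\eta_0=0$, then $\Theta^{[j]}\in H_0^{3(k-j)}(I)\times\{0\}$ by induction. Such data are therefore compatible of order $k$, and $|\Theta_0|_k\le C\|y_0\|_{H^{3k}(I)}$ when the last norm is at most $1$.

A \emph{global solution} is a function in $W^{1,\infty}_{loc}(\R_+;\HH)\cap L^\infty_{loc}(\R_+;\DA)$ that satisfies \eqref{abs}, the equation holding for almost every $t$.

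\begin{theorem}\label{thwp}
Assume ${\bf (H)}$, $\omega_4=-1$ and $(C_\gamma)$, and let $k>\gamma+\frac12$ be an integer. (The choice $\gamma=\frac43$, $k\ge2$ is always possible.) There exists $\delta_0>0$ such that, if $\Theta_0$ is compatible of order $k$ and $|\Theta_0|_k\le\delta_0$, then \eqref{abs} has a unique global solution. It satisfies
\begin{equation}\label{glob}
\|\Theta\|_{W^{k,\infty}(\R_+;\HH)}+\int_0^\infty\|\partial_xy\|_{L^\infty(I)}\,dt\le C|\Theta_0|_k,
\end{equation}
and \eqref{dec} holds on $\R_+$ with $R=|\Theta_0|_k$.
\end{theorem}

\begin{proof}
Let $\delta=|\Theta_0|_k$. We first assume $\gamma>0$.

{\bf Step 1: approximate data.} Let $P_n$ be the orthogonal projection of $L^2(I)$ onto the span of $\sin(j\pi x)$, $1\le j\le n$, and let $P_\infty$ be the identity. For $n\le\infty$, define
\[
B_n\big((y,\eta),(v,\zeta)\big)=\big(-\omega_3P_n(P_ny\,\partial_xP_nv),0\big).
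\]
On $H^2(I)\cap H_0^1(I)$, $P_n$ commutes with $\partial_x^2$. Hence, for $v\in H^3(I)\cap H_0^1(I)$,
\begin{equation}\label{GN}
\|\partial_xP_nv\|_{L^\infty(I)}\le C\|v\|^{1/4}\|v''\|^{3/4}\le C\|v\|^{1/2}\|v\|_{H^3(I)}^{1/2}.
\end{equation}
Here and below the constants do not depend on $n$. For $U\in\HH$ and $V\in\DA$, it follows from \eqref{ell} that
\begin{equation}\label{Bn}
\|B_n(U,V)\|_\HH\le C\|U\|_\HH\|\A V\|_\HH,
\end{equation}
and $B_n(U,V)\to B(U,V)$ as $n\to\infty$.

Equip $\DA^k$ with the norm $\|X\|_*=\max_j\|\A X_j\|_\HH$, where $X=(X_0,\dots,X_{k-1})$. Given $W\in\HH$, define a map $\Gamma_{n,W}$ of this space into itself by
\[
\Gamma_{n,W}(X)_j=\A^{j-k}W-\sum_{r=j}^{k-1}\A^{j-r-1}\sum_{l=0}^r\binom rlB_n(X_l,X_{r-l}).
\]
A point $X$ is fixed exactly when $X_0,\dots,X_{k-1},W$ obey the recursion \eqref{comp} with $B_n$ in place of $B$. By \eqref{Bn}, $\Gamma_{n,W}$ is $\frac12$-Lipschitz on a ball $\|X\|_*\le r_0$, where $r_0$ is independent of $n$ and $W$. For small $W$, it therefore has a unique fixed point $X^n(W)$ in this ball, and
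\begin{equation}\label{fix}
\|X^n(W)\|_*\le C\|W\|_\HH,\qquad\|X^n(W)-Y\|_*\le2\|\Gamma_{n,W}(Y)-Y\|_*\quad\hbox{if }\|Y\|_*\le r_0.
\end{equation}
Take $W=\Theta^{[k]}$ and $Y=(\Theta^{[0]},\dots,\Theta^{[k-1]})$. By \eqref{comp} and \eqref{Bn}, $\|Y\|_*\le\delta+C\delta\|Y\|_*$, so $\|Y\|_*\le2\delta\le r_0$ for small $\delta$. Since $\Gamma_{\infty,W}(Y)=Y$, \eqref{fix} shows that $X^n(W)\to Y$.

{\bf Step 2: approximate solutions.} For finite $n$, consider
\[
\partial_t\Theta^n=\A\Theta^n+B_n(\Theta^n,\Theta^n),\qquad\Theta^n(0)=X^n_0(W).
\]
As $B_n$ is bounded and bilinear on $\HH$, there is a unique local mild solution $\Theta^n=(y^n,\eta^n)$. It is global by \eqref{en}, because $\langle B_n(U,U),U\rangle_\HH=0$. A mild solution of a semilinear equation with a $C^1$ nonlinearity is classical if its initial value lies in the domain of the generator \cite[Theorem 6.1.5]{pa}, and its derivative is then a mild solution of the differentiated equation. We apply this successively to the systems satisfied by $(\Theta^n,\dots,\partial_t^j\Theta^n)$, $0\le j\le k-1$. It follows that
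\[
\Theta^n\in C^k(\R_+;\HH)\cap C^{k-1}(\R_+;\DA),
\]
and that the derivatives at $t=0$ are $X_0^n(W),\dots,X_{k-1}^n(W),W$. Moreover, for $j\le k$, $\partial_t^j\Theta^n$ is a mild solution of \eqref{nh} with the source
\[
f_j=-\omega_3\sum_{l=0}^j\binom jlP_n(p_l\,\partial_xp_{j-l}),\qquad p_l=P_n\partial_t^ly^n.
\]

{\bf Step 3: uniform bounds.} Let
\[
R=R(T^*)=\max_{0\le j\le k}\ \max_{0\le t\le T^*}\|\partial_t^j\Theta^n(t)\|_\HH,
\]
and suppose that $R$ does not exceed a small constant $R_0$. The differentiated equations and \eqref{Bn} give, after absorbing the quadratic terms,
\begin{equation}\label{aj}
\max_{l\le j}\|\A\partial_t^l\Theta^n(t)\|_\HH\le2\max_{l\le j+1}\|\partial_t^l\Theta^n(t)\|_\HH,\qquad j\le k-1,\quad t\le T^*.
\end{equation}
In particular, $\|f_0\|\le CR\|y^n\|\le\varepsilon_0\|y^n\|$ if $R_0$ is small. Theorem \ref{thnh}(ii) then gives
\[
\|\Theta^n(t)\|_\HH\le CRh^k,\qquad h=h(t)=(1+t)^{-1/\gamma}.
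\]
By Taylor's formula, every $C^k$ function $g$ on $[t-h,t]$ satisfies
\[
\|g^{(j)}(t)\|\le Ch^{-j}\max\|g\|+Ch^{k-j}\max\|g^{(k)}\|,\qquad j\le k.
\]
Hence $\|\partial_t^j\Theta^n(t)\|_\HH\le CRh^{k-j}$ for $1\le t\le T^*$, and this bound is trivial for $t\le1$. From \eqref{aj}, \eqref{ell} and \eqref{GN}, we deduce
\begin{equation}\label{pj}
\|p_j\|\le CRh^{k-j}\quad(j\le k),\qquad\|\partial_xp_j\|_{L^\infty(I)}\le CRh^{k-j-1/2}\quad(j\le k-1).
\end{equation}
Now
\[
\langle f_j,\partial_t^jy^n\rangle=-\omega_3\sum_{l=0}^j\binom jl\int_0^1p_l\,(\partial_xp_{j-l})\,p_j\,dx,\qquad j\le k.
\]
For $l=0$, the integral equals $-\frac12\int_0^1(\partial_xp_0)p_j^2\,dx$, which is $O(R^3h^{k-1/2})$. For $l\ge1$, \eqref{pj} bounds it by $CR^3h^{2k-j-1/2}\le CR^3h^{k-1/2}$. The function $h^{k-1/2}$ is integrable on $\R_+$ because $k-\frac12>\gamma$. Applying \eqref{en} to each $\partial_t^j\Theta^n$, we conclude that
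\[
R^2\le C(\delta^2+R^3)\qquad\hbox{whenever }R\le R_0.
\]
The function $T^*\mapsto R(T^*)$ is continuous and $R(0)\le C\delta$. So, if $\delta_0$ is small, $R(T^*)\le C\delta$ for all $T^*$ and $n$.

{\bf Step 4: passage to the limit and uniqueness.} The sequence $\Theta^n$ is bounded in $W^{k,\infty}(\R_+;\HH)\cap L^\infty(\R_+;\DA)$. A subsequence converges weakly-$*$ to some $\Theta=(y,\eta)$. Since $\Theta^n(0)\to\Theta_0$, we have $\Theta(0)=\Theta_0$ and $\Theta^n(t)\rightharpoonup\Theta(t)$ for each $t$. By the Arzel\`a--Ascoli theorem, $y^n\to y$ in $C([0,T];H^2(I))$ for every $T$. This allows us to pass to the limit in the nonlinear term, so $\Theta$ is a global solution. The bounds of Step 3 are preserved in the limit and give \eqref{glob} and \eqref{dec}.

If $\gamma=0$, then $(C_{1/4})$ also holds. We run the above argument with the exponent $1/4$, and apply Theorem \ref{thnh}(ii) with $\gamma=0$ to $\Theta^n$ before passing to the limit.

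Finally, let two solutions have the same data and first components $y$ and $v$. Their difference is a mild solution of \eqref{nh} with $f=-\frac{\omega_3}2\partial_x((y+v)(y-v))$, and
\[
|\langle f,y-v\rangle|\le C\|\partial_x(y+v)\|_{L^\infty(I)}\|y-v\|^2.
\]
They coincide by \eqref{en} and Gronwall's lemma.
\end{proof}

\section{Asymptotic behavior of the solutions}\label{sec4}

We call an integer $k\ge1$ \emph{admissible} if $(C_{\gamma'})$ holds for some $\gamma'<k-\frac12$. Every $k\ge2$ is admissible. Let $\mathcal B_{k,\delta}$ be the set of data that are compatible of order $k$ and satisfy $|\Theta_0|_k\le\delta$. For admissible $k$ and small $\delta$, Theorem \ref{thwp} allows us to define
\[
\mathcal E_{k,\delta}(t)=\sup\{E(t);\ \Theta_0\in\mathcal B_{k,\delta}\}.
\]

\begin{theorem}\label{thmain}
Assume ${\bf (H)}$ and $\omega_4=-1$. Let $k$ be admissible and $0<\gamma<k-\frac12$. For all sufficiently small $\delta>0$, the following holds.
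\begin{itemize}
\item[(i)] An estimate $E(t)\le Ce^{-ct}E(0)$ is valid for all $\Theta_0\in\mathcal B_{k,\delta}$ and $t\ge0$ if and only if $(C_0)$ holds, that is,
\[
\liminf_{h\to0^+}\ h^{-2/3}\int_0^hs\,|\alpha'(s)|\,ds>0.
\]
\item[(ii)] $\mathcal E_{k,\delta}(t)=O(t^{-2k/\gamma})$ as $t\to\infty$ if and only if $(C_\gamma)$ holds.
\item[(iii)] If $\mu(\tau)\asymp\tau^{-\gamma}$, then $\mathcal E_{k,\delta}(t)\asymp\delta^2(1+t)^{-2k/\gamma}$ on $\R_+$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thplus}
Assume only \eqref{H1}, and let $\omega_4=1$ and $\omega_2\in\R$. Then $\A$ has infinitely many eigenvalues with positive real part. If $\mu$ is unbounded, $\A$ does not generate a $C_0$-semigroup on $\HH$.
\end{theorem}

\begin{remark}
Let $\omega_3=0$ and $\omega_4=-1$. Under ${\bf (H)}$, the semigroup is bounded and $\mathcal D(\A^2)$ is dense. So the energy of every mild solution tends to zero, and $e^{t\A}$ is exponentially stable on $\HH$ if and only if $(C_0)$ holds. Condition \eqref{H3} cannot be dropped here. Indeed, if $\omega_2\in\mathcal N$, the function $v$ of \cite[Lemma 3.5]{ro} gives an eigenvector $(v,0)$ of $\A$, whose eigenvalue is imaginary by \eqref{diss}.
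\end{remark}

Both proofs rest on the location of the large eigenvalues.

\subsection{Large eigenvalues}

\begin{lemma}\label{lemeig}
Assume only \eqref{H1}, and let $\omega_2\in\R$. There are constants $\tau_0\ge2$ and $\mu_0,C_2,c>0$ such that, for every $\tau\ge\tau_0$:
\begin{itemize}
\item[(i)] If $\omega_4=-1$ and $\mu(\tau)\le\mu_0$, then $\A$ has an eigenvalue $\lambda$ with $\tau/2\le|\lambda|\le2\tau$ and $|\Re\lambda|\le C_2\mu(\tau)$. Moreover, $\Re\lambda$ has the sign of $|1-\hat\alpha(\lambda)|-1$.
\item[(ii)] If $\omega_4=1$, then $\A$ has an eigenvalue $\lambda$ with $\tau/2\le|\lambda|\le2\tau$ and $\Re\lambda\ge c\mu(\tau)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Re q$ be large and $|\Im q|\le2$. Put $\lambda=i(q^3-\omega_2q)$ and $\nu=(3q^2/4-\omega_2)^{1/2}=\frac{\sqrt3}2q+O(|q|^{-1})$. The roots of $r^3+\omega_2r+\lambda$ are $iq$ and $-iq/2\pm\nu$. Therefore
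\[
v(x)=e^{iqx}-e^{-iqx/2}\,\frac{\sinh(\nu(1-x))+e^{3iq/2}\sinh(\nu x)}{\sinh\nu}
\]
solves $\lambda v+v'''+\omega_2v'=0$ with $v(0)=v(1)=0$. Differentiation gives
\begin{align*}
v'(0)&=\frac{3iq}2+\nu\,\frac{\cosh\nu-e^{3iq/2}}{\sinh\nu}=\sqrt3\,q\,e^{i\pi/3}\big(1+O(|q|^{-2})\big),\\
v'(1)&=e^{iq}\Big(\frac{3iq}2-\nu\,\frac{\cosh\nu-e^{-3iq/2}}{\sinh\nu}\Big)=\sqrt3\,q\,e^{i(q+2\pi/3)}\big(1+O(|q|^{-2})\big).
\end{align*}
For real $q$, these two numbers have the same modulus. Thus $v'(1)/v'(0)=e^{i\phi(q)}$, where $\phi(q)=q+\pi/3+O(|q|^{-2})$ is holomorphic, and real for real $q$. By Cauchy's estimates and Rouch\'e's theorem, $\phi$ has a holomorphic inverse on a half-strip $\{\Re z\ge z_*,\ |\Im z|\le1\}$, and this inverse is real for real $z$.

Let $\Lambda(z)$ be the value of $\lambda$ at $q=\phi^{-1}(z)$. It is purely imaginary for real $z$, and $\Lambda'(z)=3iz^2(1+O(|z|^{-1}))$. Integrating $\Lambda'$ along vertical segments, we find, uniformly as $\Re z\to\infty$,
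\begin{equation}\label{Lam}
\Re\Lambda(z)=-(3+o(1))(\Re z)^2\,\Im z,\qquad\Im\Lambda(z)=(1+o(1))(\Re z)^3.
\end{equation}
If $\lambda=\Lambda(z)$ satisfies $\Re\lambda>-\xi/2$ and $e^{iz}=\omega_4+\hat\alpha(\lambda)$, then $(v,v'(0)e_\lambda)$ is an eigenvector of $\A$, by \eqref{el}. Let $z_n=2n\pi$ if $\omega_4=1$, and $z_n=(2n+1)\pi$ if $\omega_4=-1$. It suffices to find a fixed point of
\[
\mathcal T_n(z)=z_n-i\log\big(1+\omega_4\hat\alpha(\Lambda(z))\big).
\]
At a fixed point with $|\Re z-z_n|\le1$, \eqref{Lam} gives
\begin{equation}\label{rel}
\Re\lambda=(3+o(1))\,z_n^2\log|1+\omega_4\hat\alpha(\lambda)|,\qquad|\lambda|=(1+o(1))z_n^3.
\end{equation}
Given a large $\tau$, we choose $n$ with $z_n^3\le\tau<z_{n+1}^3$. By \eqref{J} and \eqref{Lam},
\begin{equation}\label{Jn}
J(1/\Im\Lambda(z))\asymp J(1/\tau)\asymp z_n^{-2}\mu(\tau)\qquad\hbox{for }|\Re z-z_n|\le1,\ |\Im z|\le1.
\end{equation}

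(i) Let $K_n=\{|\Re z-z_n|\le1,\ |\Im z|\le\xi/(16z_n^2)\}$. On $K_n$ we have $|\Re\Lambda|\le\xi/4$. By Lemma \ref{lemker}(ii) and \eqref{Jn}, $\mathcal T_n-z_n\to0$ uniformly on $K_n$, and
\[
|\Im\mathcal T_n|=\tfrac12\big|\log\big(1-2\Re\hat\alpha(\Lambda)+|\hat\alpha(\Lambda)|^2\big)\big|\le Cz_n^{-2}\mu(\tau).
\]
If $\mu_0$ is small and $\tau_0$ is large, $\mathcal T_n$ maps $K_n$ into itself. Brouwer's theorem gives a fixed point, and the claims follow from \eqref{rel} and the last estimate.

(ii) Let $K_n=\{|\Re z-z_n|\le1,\ -1\le\Im z\le0\}$. On $K_n$ we have $0\le\Re\Lambda\le\Im\Lambda$. Hence $\Re\hat\alpha(\Lambda)>0$, and $\hat\alpha(\Lambda)\to0$ uniformly by the Riemann--Lebesgue lemma. Again $\mathcal T_n$ maps $K_n$ into itself and has a fixed point. There, $\log|1+\hat\alpha(\lambda)|\ge\frac12\Re\hat\alpha(\lambda)$, and we conclude by Lemma \ref{lemker}(iii), \eqref{Jn} and \eqref{rel}.
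\end{proof}

\begin{proof}[Proof of Theorem \ref{thplus}]
Lemma \ref{lemeig}(ii) gives eigenvalues of arbitrarily large modulus in the open right half-plane. If $\mu$ is unbounded, so are their real parts, which is impossible for the generator of a $C_0$-semigroup.
\end{proof}

\subsection{Slowly decaying solutions of the nonlinear problem}

\begin{proof}[Proof of Theorem \ref{thmain}]
The sufficiency in (i) and (ii) and the upper bound in (iii) are contained in Theorem \ref{thwp}. For the rest, we claim that, if $\delta$ is small, then for every $\tau\ge\tau_0$ with $\mu(\tau)\le\mu_0$ there is $\Theta_0\in\mathcal B_{k,\delta}$ such that
\begin{equation}\label{slow}
E(0)\le C\delta^2\tau^{-2k}\qquad\hbox{and}\qquad E(t)\ge c\,\delta^2\tau^{-2k}\quad\hbox{for }0\le t\le t_\tau:=\frac1{\mu(\tau)}.
\end{equation}

Let $\lambda$ be given by Lemma \ref{lemeig}(i), and let $\Phi$ be a unit eigenvector. Then $\|e^{t_\tau\A}\Phi\|_\HH\ge e^{-C_2}$. Since $\A$ is real, either $\Psi=\Re\Phi$ or $\Psi=\Im\Phi$ satisfies
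\[
\|e^{t_\tau\A}\Psi\|_\HH\ge\tfrac12e^{-C_2},\qquad\|\A^j\Psi\|_\HH\le|\lambda|^j\quad(j\ge0).
\]
We correct a multiple of $\Psi$ so that it becomes compatible. For small $\varepsilon>0$, put
\[
Y_j=\varepsilon|\lambda|^{-k}\A^j\Psi,\qquad Y=(Y_0,\dots,Y_{k-1}),\qquad W=Y_k,
\]
and let $\Theta_0=X_0^\infty(W)$, in the notation of Step 1 of the proof of Theorem \ref{thwp}. This datum is compatible of order $k$, and $|\Theta_0|_k\le C\varepsilon$ by \eqref{fix}. We take for $\varepsilon$ a fixed small multiple of $\delta$, so that $\Theta_0\in\mathcal B_{k,\delta}$. For $l\le r\le k-1$, \eqref{Bn} gives
\[
\|B(Y_l,Y_{r-l})\|_\HH\le C\varepsilon^2|\lambda|^{r+1-2k}\le C\varepsilon^2|\lambda|^{-k}.
\]
As $\A^{j-k}W=Y_j$, the second inequality in \eqref{fix} yields
\[
\|\Theta_0-Y_0\|_\HH\le C\varepsilon^2|\lambda|^{-k}.
\]
This proves the first part of \eqref{slow}.

The solution issued from $\Theta_0$ solves \eqref{nh} with $f=-\omega_3y\partial_xy$, and $\langle f,y\rangle=0$. By \eqref{en},
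\begin{equation}\label{mono}
E(t')\le CE(t),\qquad0\le t\le t'.
\end{equation}
Duhamel's formula, the boundedness of the semigroup, \eqref{mono} and \eqref{glob} give, for all $t\ge0$,
\[
\|\Theta(t)-e^{t\A}\Theta_0\|_\HH\le C\|\Theta_0\|_\HH\int_0^\infty\|\partial_xy\|_{L^\infty(I)}\,dt'\le C\varepsilon^2|\lambda|^{-k}.
\]
Consequently,
\[
\|\Theta(t_\tau)\|_\HH\ge\varepsilon|\lambda|^{-k}\big(\tfrac12e^{-C_2}-C\varepsilon\big).
\]
For $\delta$ small, independently of $\tau$, this and \eqref{mono} complete the proof of \eqref{slow}.

Since $\mu$ is positive and continuous, $(C_0)$ and $(C_\gamma)$ only need to be checked at those $\tau\ge\tau_0$ for which $\mu(\tau)\le\mu_0$. Under the exponential estimate in (i), \eqref{slow} shows that $t_\tau$ is bounded for these $\tau$, so $(C_0)$ holds. Under the estimate in (ii), \eqref{slow} gives $\tau^{-2k}=O(\mu(\tau)^{2k/\gamma})$, which is $(C_\gamma)$. Finally, if $\mu(\tau)\le C_3\tau^{-\gamma}$ and $t$ is large, we take $\tau=(C_3t)^{1/\gamma}$. Then $t\le t_\tau$, and \eqref{slow} gives $\mathcal E_{k,\delta}(t)\ge c\,\delta^2t^{-2k/\gamma}$. Bounded values of $t$ are covered by \eqref{mono}. This proves (iii).
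\end{proof}

\section{Application to smooth and fractional kernels}\label{sec5}

We begin with the kernels that are smooth at the origin, as in \cite{cgsv}.

\begin{theorem}\label{thsmooth}
Assume ${\bf (H)}$, $\omega_4=-1$ and $\alpha\in C^2(\R_+)$. For every $k\ge2$ and all sufficiently small $\delta>0$,
\[
\mathcal E_{k,\delta}(t)\asymp\delta^2(1+t)^{-3k/2},\qquad t\in\R_+.
\]
\end{theorem}

\begin{proof}
We have $J(h)\sim\beta(0)h^2/2$ as $h\to0$, with $\beta(0)>0$. Hence $\mu(\tau)\asymp\tau^{-4/3}$, and Theorem \ref{thmain}(iii) applies.
\end{proof}

Thus no such kernel gives uniform exponential decay, however fast it fades at infinity. Next we turn to the family \eqref{ex}. For $\theta>0$, the memory term is a tempered fractional integral of order $1-\theta$.

\begin{theorem}\label{thfrac}
Let $\alpha$ be given by \eqref{ex}.
\begin{itemize}
\item[(i)] Assume $\omega_4=-1$, $\omega_2\notin\mathcal N$ and $\int_0^\infty\alpha\,ds<2$. For $k$ as below and all sufficiently small $\delta>0$,
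\[
\begin{array}{ll}
\mathcal E_{k,\delta}(t)\asymp\delta^2(1+t)^{-3k/2}&\hbox{if }\theta=0,\ k\ge2,\\[1mm]
\mathcal E_{k,\delta}(t)\asymp\delta^2(1+t)^{-6k/(1-3\theta)}&\hbox{if }0<\theta<\frac13,\ k\ge1,\\[1mm]
E(t)\le Ce^{-ct}E(0)\ \hbox{ on }\mathcal B_{k,\delta}&\hbox{if }\frac13\le\theta<1,\ k\ge1.
\end{array}
\]
\item[(ii)] If $\omega_4=-1$, $\theta=0$ and $\int_0^\infty\alpha\,ds\ge2$, then $\A$ has infinitely many eigenvalues with $\Re\lambda\ge0$. So the constant $1$ in \eqref{H2} cannot be increased.
\item[(iii)] If $\omega_4=1$ and $\theta>\frac13$, then $\A$ does not generate a $C_0$-semigroup.
\end{itemize}
\end{theorem}

\begin{proof}
The kernel is a positive superposition of exponentials $e^{-rs}$ with $r\ge d_1$. So \eqref{H1} holds with $\xi=d_1$ and $\xi_1=1$. Moreover, $\hat\alpha(\lambda)=\hat\alpha(0)(1+\lambda/d_1)^{\theta-1}$. The concavity of $\log\cos$ on $(-\pi/2,\pi/2)$ gives $\Re(w^{1-\theta})\ge(\Re w)^{1-\theta}$ for $\Re w>0$. Therefore
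\[
\kappa=\sup_{\tau\in\R}\frac1{2\Re(1/\hat\alpha(i\tau))}=\frac{\hat\alpha(0)}2=\frac12\int_0^\infty\alpha\,ds.
\]
For $\theta>0$, we have $\beta(s)\sim\theta d_2s^{-1-\theta}$ at the origin, so $\mu(\tau)\asymp\tau^{\theta-1/3}$. In particular $(C_{1/3})$ holds and $k=1$ is admissible. Now (i) follows from Theorems \ref{thmain} and \ref{thsmooth}, and (iii) from Theorem \ref{thplus}.

In case (ii), $d_2\ge2d_1$ and
\[
|1-\hat\alpha(\lambda)|^2-1=\frac{d_2(d_2-2d_1-2\Re\lambda)}{|\lambda+d_1|^2},
\]
which is positive if $\Re\lambda<0$. Since $\mu(\tau)\to0$, Lemma \ref{lemeig}(i) applies to all large $\tau$. Its statement on signs forces $\Re\lambda\ge0$.
\end{proof}

\section{Concluding discussion}\label{sec6}

A boundary memory can stabilize the KdV equation without help from viscosity or from an absorbing boundary condition. Under ${\bf (H)}$, and for small compatible data, it does so when $\omega_4=-1$, at a rate fixed by the kernel near the origin. The singularity $s^{-1/3}$ separates polynomial from exponential decay. For $\omega_4=1$, the same memory destabilizes the linearized system.

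The nonlinear results proved here require data that are small and regular. We have not treated large data, data of finite energy only, or the case $k=1$ for smooth kernels. The critical values $\omega_2\in\mathcal N$ also remain open for the nonlinear problem. So do the slowly fading kernels of \cite{cgsv}, for which the tail of the kernel should compete with the high-frequency effect studied here. Finally, the heuristic of Section \ref{sec1} suggests that the critical singularity for the Kawahara equation is $s^{-1/5}$; we have not proved this.

\begin{thebibliography}{99}

\bibitem{bcv} L. Baudouin, E. Cr\'epeau and J. Valein, Two approaches for the stabilization of nonlinear KdV equation with boundary time-delay feedback, IEEE Trans. Automat. Control 64 (2019), 1403--1414.

\bibitem{bz} N. Burq and M. Zworski, Geometric control in the presence of a black box, J. Amer. Math. Soc. 17 (2004), 443--471.

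\bibitem{ccj} R. A. Capistrano-Filho, B. Chentouf and I. M. de Jesus, Asymptotic behavior of Kawahara equation with memory effect, arXiv:2305.18586.

\bibitem{csz} R. A. Capistrano-Filho, S.-M. Sun and B.-Y. Zhang, General boundary value problems of the Korteweg-de Vries equation on a bounded domain, arXiv:1703.08154.

\bibitem{cc} E. Cerpa and E. Cr\'epeau, Rapid exponential stabilization for a linear Korteweg-de Vries equation, Discrete Contin. Dyn. Syst. Ser. B 11 (2009), 655--668.

\bibitem{ch} B. Chentouf, Qualitative analysis of the dynamic for the nonlinear Korteweg-de Vries equation with a boundary memory, Qual. Theory Dyn. Syst. 20 (2021), Paper 36.

\bibitem{cg} B. Chentouf and A. Guesmia, Well-posedness and stability results for the Korteweg-de Vries-Burgers and Kuramoto-Sivashinsky equations with infinite memory: a history approach, Nonlinear Anal. Real World Appl. 65 (2022), 103508.

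\bibitem{cgsv} B. Chentouf, A. Guesmia, M. A. Sep\'ulveda Cort\'es and R. V\'ejar Asem, Boundary stabilization of the Korteweg-de Vries-Burgers equation with an infinite memory-type control and applications: a qualitative and numerical analysis, arXiv:2312.11950.

\bibitem{da} C. M. Dafermos, Asymptotic stability in viscoelasticity, Arch. Ration. Mech. Anal. 37 (1970), 297--308.

\bibitem{dfmp} W. Desch, E. Fa\v{s}angov\'a, J. Milota and G. Propst, Stabilization through viscoelastic boundary damping: a semigroup approach, Semigroup Forum 80 (2010), 405--415.

\bibitem{ik} K. Ide and S. Kawashima, Decay property of regularity-loss type and nonlinear effects for dissipative Timoshenko system, Math. Models Methods Appl. Sci. 18 (2008), 1001--1025.

\bibitem{pa} A. Pazy, Semigroups of Linear Operators and Applications to Partial Differential Equations, Springer, New York, 1983.

\bibitem{pvz} G. Perla Menzala, C. F. Vasconcellos and E. Zuazua, Stabilization of the Korteweg-de Vries equation with localized damping, Quart. Appl. Math. 60 (2002), 111--129.

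\bibitem{pr} J. Pr\"uss, Evolutionary Integral Equations and Applications, Birkh\"auser, Basel, 1993.

\bibitem{ro} L. Rosier, Exact boundary controllability for the Korteweg-de Vries equation on a bounded domain, ESAIM Control Optim. Calc. Var. 2 (1997), 33--55.

\bibitem{rss} J. Rozendaal, D. Seifert and R. Stahn, Optimal rates of decay for operator semigroups on Hilbert spaces, Adv. Math. 346 (2019), 359--388.

\bibitem{sw} D. F. Shea and S. Wainger, Variants of the Wiener-L\'evy theorem, with applications to stability problems for some Volterra integral equations, Amer. J. Math. 97 (1975), 312--343.

\bibitem{st} R. Stahn, On the decay rate for the wave equation with viscoelastic boundary damping, J. Differential Equations 265 (2018), 2793--2824.

\bibitem{zh} B.-Y. Zhang, Boundary stabilization of the Korteweg-de Vries equation, in: Control and Estimation of Distributed Parameter Systems: Nonlinear Phenomena, Internat. Ser. Numer. Math. 118, Birkh\"auser, Basel, 1994, 371--389.

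\end{thebibliography}

\end{document}
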